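# A Short Convergence Proof for Misspecified Sparse Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang, Yang, Fang, Zhao, Wang and Neykov showed that a variant of thresholded Wirtinger flow converges linearly, up to the optimal statistical error, for sparse phase retrieval with an unknown link function. We give a short, self-contained proof. It linearizes the gradient at the target and needs only scalar concentration and one covering argument. The original proof tacitly assumes $\log p=O(n/\log^2 n)$. We show that the theorem is false without this assumption, and that clipping the responses in the screening step removes it.

## 1 Introduction

We study the estimation of an $s$-sparse unit vector $\beta^*\in\mathbb R^p$ from independent observations of the single index model

$$Y=h(X^\top\beta^*,\epsilon),\qquad X\sim N(0,I_p). \tag{1.1}$$

The noise $\epsilon$ is independent of $X$, and the link $h$ is unknown. Phase retrieval is the case $h(u,v)=u^2+v$. In the misspecified problem one knows only that

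$$\rho=\operatorname{Cov}\big[Y,(X^\top\beta^*)^2\big]\neq0. \tag{1.2}$$

Yang et al. (2017, Theorem 3.1) analyze a variant of thresholded Wirtinger flow (TWF) for this problem. Given $n\gtrsim s^2\log(np)$ samples, its iterates stay in the support of $\beta^*$ and approach a multiple of $\beta^*$ geometrically, up to an error of order $\sqrt{s\log(np)/n}$. Their proof expands three quantities term by term: the inner product of the gradient with the error, the norm of the gradient, and the threshold. It controls the terms with eleven concentration bounds. These rest on several random matrix estimates and on the polynomial concentration inequality of Adamczak and Wolff (2015).

Most of this work can be avoided, because the sample size that the initialization needs is generous for the iteration. An $s\times s$ matrix with entries of order $\sqrt{\log(np)/n}$ has small operator norm. Scalar concentration therefore controls the initialization, and also the gradient and Hessian at the target. What remains of the gradient is quadratic in the distance to the target, so any constant bound on its coefficient suffices.

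**Major Contributions.**

- We prove the theorem, including the initialization, by this linearization. We need no uniform curvature bound, matrix deviation inequality, polynomial concentration inequality or sample splitting. One pointwise inequality handles the threshold. We quote only textbook facts, listed in §C.
- We correct the range of the theorem. The original proof uses $\log p=O(n/\log^2n)$, although the statement omits it. We give a counterexample outside this range, and a one-line change to the screening rule under which no such condition is needed.

**Related Work.** Wirtinger flow is due to Candès et al. (2015), and TWF to Cai et al. (2016), whose initialization adapts the diagonal thresholding of Johnstone and Lu (2009). We keep two ideas of Cai et al. (2016) that Yang et al. (2017) also use. One is the coupling with an oracle that knows the support. The other is a uniform bound on fourth and sixth empirical moments of the design. Both are proved below.

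Expanding around the Hessian at the signal is a classical device. White et al. (2015) use it for correctly specified, non-sparse phase retrieval. Comparing a gradient with an ideal linear step also underlies the framework of Chen and Maleki (2026), who treat other losses.

Model (1.1)–(1.2) was introduced by Neykov et al. (2016). They and Tan (2017) use entrywise concentration to analyze convex estimators, and Tan's Proposition 5.1 explicitly assumes $n\gtrsim\log p\cdot\log^2n$. Liu et al. (2022) study a different algorithm under generative priors. Clipping responses is a standard remedy for heavy tails; see Yang, Balasubramanian and Liu (2017).

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\operatorname{dist}(u,v)=\min(\|u-v\|,\|u+v\|)$. The vector $v_T$ agrees with $v$ on $T$ and vanishes elsewhere. The average over the sample $\{(y^{(i)},x^{(i)})\}_{i\le n}$, where $n\ge3$, is $\mathbb E_n$. We put $\mu=\mathbb EY$, $\mu_n=\mathbb E_nY$, and

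$$S=\operatorname{supp}(\beta^*),\quad Z=X^\top\beta^*,\quad A=XX^\top-I,\quad \lambda=\sqrt{\log(np)/n},\quad \delta=s\lambda.$$

Constants $C$, and those implicit in $O(\cdot)$, depend only on $\rho$ and on the parameters $\Psi,\gamma,\kappa$ introduced below.

## 2 Thresholded Wirtinger Flow with an Unknown Link

This section recalls the algorithm of Yang et al. (2017).

### 2.1 Motivation

The algorithm targets the minimizers $\pm\overline\beta$ of $\operatorname{Var}[Y-(X^\top z)^2]$, where $\overline\beta=\sqrt{|\rho|/2}\,\beta^*$ and $Y$ is replaced by $-Y$ if $\rho<0$. We need only the following population identities.

Since $X-Z\beta^*$ is independent of $(Z,\epsilon)$, we have $\mathbb E[A\mid Z,\epsilon]=(Z^2-1)\beta^*\beta^{*\top}$. Hence

$$\mathbb EA=0,\qquad \mathbb E[YA]=\rho\,\beta^*\beta^{*\top},\qquad \mathbb E[Z^2A]=2\beta^*\beta^{*\top}. \tag{2.1}$$

Also, $A\beta^*=ZX-\beta^*$ is the centered version of $ZX$, so

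$$\mathbb E\big[(A\beta^*)(A\beta^*)^\top\big]=\mathbb E[Z^2XX^\top]-\beta^*\beta^{*\top}=I+\beta^*\beta^{*\top}. \tag{2.2}$$

### 2.2 The Thresholded Iteration

Define the residual $r(z)=Y-\mu_n-z^\top Az$ and the loss $\ell_n(z)=\mathbb E_n[r(z)^2]$. The gradient and the threshold are

$$\nabla\ell_n(z)=-4\,\mathbb E_n[r(z)Az],\qquad \tau(z)=\kappa\lambda\Big(\mathbb E_n\big[r(z)^2(X^\top z)^2\big]\Big)^{1/2}. \tag{2.3}$$

Let $\mathcal T_a$ set to zero all coordinates of magnitude less than $a$. With step size $\eta$, the update is

$$\beta^{(k+1)}=\mathcal T_{\eta\tau(\beta^{(k)})}\big[\beta^{(k)}-\eta\nabla\ell_n(\beta^{(k)})\big]. \tag{2.4}$$

### 2.3 Initialization via Diagonal Screening

Given a constant $\gamma$, set

$$\widehat S_0=\big\{j:\ |\mathbb E_n[Y(X_j^2-1)]|>\gamma\lambda\big\},\qquad W=\mathbb E_n\big[(Y-\mu_n)X_{\widehat S_0}X_{\widehat S_0}^\top\big]. \tag{2.5}$$

Let $\widehat v$ be a unit eigenvector of $W$ for an eigenvalue of largest magnitude, chosen by a fixed rule. Put

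$$\rho_n=\mathbb E_n\big[Y(X^\top\widehat v)^2\big]-\mu_n,\qquad \beta^{(0)}=\sqrt{|\rho_n|/2}\;\widehat v. \tag{2.6}$$

If $\rho_n<0$, the iteration is run with $-Y$ in place of $Y$.

For their analysis, Yang et al. (2017) compute $\widehat S_0$, $W$ and $\rho_n$ from three independent batches of size $n$, and iterate on the first batch. Our proof covers both this version and the version with a single sample.

## 3 Statistical and Computational Guarantees

**Assumption 3.1.** *Condition (1.2) holds, and $(\mathbb E|Y|^q)^{1/q}\le\Psi q$ for all $q\ge1$.*

Let $\mathcal F$ be the $\sigma$-field generated by the responses and the covariates indexed by $S$. The remaining covariates are independent of $\mathcal F$. The first lemma contains everything we need to know about the data on $S$.

**Lemma 3.2.** *Suppose Assumption 3.1 holds and $\delta\le1$. There is $K=K(\Psi)$ such that the following event $\mathcal E\in\mathcal F$ has probability $1-O(1/n)$. In each batch,*

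$$|\mathbb E_nf-\mathbb Ef|\le K\lambda\quad\text{for every monomial $f$ of degree at most $6$ in $Y$, $Z$, $(X_j)_{j\in S}$}, \tag{3.1}$$

$$\mathbb E_n(X^\top u)^4\le K\|u\|^4,\quad \mathbb E_n(X^\top u)^6\le Ks\|u\|^6\quad\text{for every $u$ supported on $S$}. \tag{3.2}$$

The proof is in §C. By the *oracle* we mean the algorithm of §2 with $\widehat S_0$ replaced by $\widehat S_0\cap S$ and $\nabla\ell_n$ replaced by $(\nabla\ell_n)_S$. We denote its iterates by $z_0,z_1,\dots$. The next lemma, proved in §A.1, concerns the initialization.

**Lemma 3.3.** *Suppose Assumption 3.1 holds and $\delta$ is at most a sufficiently small constant.*

*(i) On $\mathcal E$, the oracle has $\operatorname{supp}(z_0)\subseteq S$, $\rho_n=\rho+O(\sqrt\delta)$, and $\operatorname{dist}(z_0,\overline\beta)=O(\delta^{1/4})$.*

*(ii) For every $B>0$ there is $\gamma_0=\gamma_0(\Psi,B)$ such that $\widehat S_0\subseteq S$ with probability $1-O(1/n)$, provided that $\gamma\ge\gamma_0$ and*

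$$\log p\le Bn/\log^2n. \tag{3.3}$$

We can now state the main theorem.

**Theorem 3.4.** *Suppose Assumption 3.1 and (3.3) hold, and fix $\gamma\ge\gamma_0$ and $\kappa\ge\sqrt{80}$. There are constants $C_1,C_2$ with the following property. If $n\ge C_1s^2\log(np)$ and $0<\eta\le1/(8|\rho|)$, then with probability $1-O(1/n)$, for all $0\le k\le np$,*

$$\operatorname{supp}(\beta^{(k)})\subseteq S,\qquad \operatorname{dist}(\beta^{(k)},\overline\beta)\le(1-2\eta|\rho|)^k\operatorname{dist}(\beta^{(0)},\overline\beta)+C_2\sqrt{\frac{s\log(np)}n}.$$

This contains the conclusion of Theorem 3.1 of Yang et al. (2017), which has the factor $1-\eta\rho$ and covers polylogarithmically many steps. Their accuracy parameter $\alpha$ affects only the size of $C_1$.

*Outline of the proof.* We show that the oracle converges on $\mathcal E$, and then that TWF coincides with the oracle. The first part follows from the deterministic estimate below, which is proved in §A.3. The full proof of the theorem is in §A.2.

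**Proposition 3.5.** *Let $\rho>0$, $\delta\le1$ and $0<\eta\le1/(8\rho)$, and put $z^+=\mathcal T_{\eta\tau(z)}[z-\eta(\nabla\ell_n(z))_S]$. There is a constant $C_0$ such that, on $\mathcal E$, every $z$ supported on $S$ with $d=\operatorname{dist}(z,\overline\beta)\le1$ satisfies*

$$\operatorname{dist}(z^+,\overline\beta)\le(1-4\eta\rho)\,d+C_0\eta\big(\delta d+d^2+\sqrt s\,\lambda\big).$$

It remains to discuss (3.3). It follows from the sample size condition when $s\ge\log n$, and it holds whenever $\log p\le n^a$ for a fixed $a<1$. Yang et al. (2017) do not state it, but the last inequality in their (A.9) uses it. Without it their theorem is false.

**Proposition 3.6.** *Let $\beta^*=e_1$ and $Y=\epsilon X_1^2$, where $\epsilon$ is uniform on $\{0,1\}$, so that $s=\rho=1$. Fix $\gamma,\kappa>0$ and $\eta\in(0,1)$, and run the three-batch algorithm. Suppose that $\log p=o(n)$ and $\log p\cdot\log^2n/n\to\infty$. Then, with probability tending to one, either $\operatorname{supp}(\beta^{(1)})\not\subseteq S$ or $\beta^{(k)}=0$ for all $k\ge1$.*

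The defect lies in the screening rule and is easily repaired.

**Proposition 3.7.** *If $Y$ is replaced by $\operatorname{sign}(Y)\min(|Y|,1/\lambda)$ in the definition of $\widehat S_0$, then Theorem 3.4 holds without (3.3), with $\gamma_0=\gamma_0(\Psi)$.*

These two propositions are proved in §B. The proof of Theorem 3.4 does not use them.

## 4 Concluding Remarks

When $n\gtrsim s^2\log(np)$, the sample loss has to be compared with the population loss only at the target. The link function enters through the tails of $Y$ and the identity $\mathbb E[YA]=\rho\beta^*\beta^{*\top}$, so misspecification adds no work. The quadratic sample size is essential to this argument, which says nothing about smaller samples even when a good starting point is given.

## A Proofs of Main Results

Replacing $Y$ by $-Y$ changes the signs of $\rho$ and $\rho_n$ and leaves the iterates unchanged up to a global sign. We therefore assume $\rho>0$. We use repeatedly that an $s\times s$ matrix with entries $O(\lambda)$ has norm $O(\delta)$.

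### A.1 Proof of Lemma 3.3

*Proof.* **(i)** By (2.1) and (3.1), in each batch and for all $j,l\in S$,

$$\begin{gathered}\mathbb E_n[YX_jX_l]=\rho\beta_j^*\beta_l^*+\mu I_{jl}+O(\lambda),\\ \mathbb E_n[X_jX_l]=I_{jl}+O(\lambda),\qquad \mu_n=\mu+O(\lambda).\end{gathered} \tag{A.1}$$

Let $T=\widehat S_0\cap S$. Every $j\in S\setminus T$ has $\rho\beta_j^{*2}\le\gamma\lambda+O(\lambda)$, so $\|\beta^*-\beta_T^*\|^2=O(\delta)$. By (A.1), the oracle's matrix $W$ satisfies $\|W-\rho\beta_T^*\beta_T^{*\top}\|=O(\delta)$. Therefore

$$\|W-\rho\beta^*\beta^{*\top}\|\le C\sqrt\delta.$$

For small $\delta$ we have $W\ne0$, so $\widehat v$ lies in the range of $W$ and is supported on $S$. Moreover,

$$\rho(\widehat v^\top\beta^*)^2+C\sqrt\delta\ \ge\ |\widehat v^\top W\widehat v|\ =\ \|W\|\ \ge\ \rho-C\sqrt\delta.$$

Thus $(\widehat v^\top\beta^*)^2=1-O(\sqrt\delta)$, and so $\operatorname{dist}(\widehat v,\beta^*)=O(\delta^{1/4})$. By (A.1) again,

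$$\rho_n=\rho(\widehat v^\top\beta^*)^2+O(\delta)=\rho+O(\sqrt\delta).$$

Since $z_0=\sqrt{|\rho_n|/2}\,\widehat v$, part (i) follows.

**(ii)** Markov's inequality with the moment of order $2\log n$ and a union bound give $\max_i|y^{(i)}|\le2e\Psi\log n$ with probability at least $1-1/n$. Work on the intersection of this event with $\mathcal E$. By (3.3) we have $\lambda\log n\le\sqrt{B+2}$. Hence there is $c=c(\Psi,B)>0$ with $c\lambda|y^{(i)}|\le1/4$ for all $i$.

For $G\sim N(0,1)$ and $|a|\le1/4$ we have $\mathbb Ee^{a(G^2-1)}=e^{-a}(1-2a)^{-1/2}\le e^{2a^2}$. For $j\notin S$, the Chernoff bound with parameter $c\lambda$ therefore gives

$$\mathbb P(j\in\widehat S_0\mid\mathcal F)\le2\exp\big(-c\gamma n\lambda^2+2c^2n\lambda^2\,\mathbb E_nY^2\big).$$

Here $n\lambda^2=\log(np)$ and $\mathbb E_nY^2\le4\Psi^2+K$. The right-hand side is thus at most $2/(np)$ once $\gamma\ge\gamma_0(\Psi,B)$. Summing over $j$ completes the proof. ∎

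### A.2 Proof of Theorem 3.4

*Proof.* **Step 1: the oracle converges.** Work on $\mathcal E$. Put $d_k=\operatorname{dist}(z_k,\overline\beta)$ and $R=\min(1,\rho/C_0)$. Since $\delta\le C_1^{-1/2}$, Lemma 3.3(i) lets us choose $C_1$ so that $\rho_n>0$, $d_0\le R$ and $C_0\delta\le\rho R$.

If $d_k\le R$, then Proposition 3.5 and $\sqrt s\,\lambda\le\delta$ give

$$d_{k+1}\le(1-2\eta\rho)\,d_k+C_0\eta\sqrt s\,\lambda\le R.$$

By induction this holds for every $k$. Summing the geometric series yields

$$d_k\le(1-2\eta\rho)^kd_0+\frac{C_0}{2\rho}\sqrt s\,\lambda.$$

**Step 2: TWF coincides with the oracle.** Condition on $\mathcal F$, still on $\mathcal E$. The vectors $z_k$ are then fixed and supported on $S$. For $j\notin S$, the derivative

$$\partial_j\ell_n(z_k)=-4\,\mathbb E_n\big[r(z_k)(X^\top z_k)X_j\big]$$

is a centered Gaussian variable. By (2.3), its standard deviation is

$$\frac{4\tau(z_k)}{\kappa\sqrt{\log(np)}}\le\frac{\tau(z_k)}{\sqrt{5\log(np)}}.$$

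So the update (2.4), applied to $z_k$, has a nonzero $j$-th coordinate with probability at most $2(np)^{-5/2}$. If $\tau(z_k)=0$, that coordinate is zero surely.

Take a union bound over $j\notin S$ and $0\le k<np$. With conditional probability at least $1-2/n$, the update (2.4) maps $z_k$ to $z_{k+1}$ for all these $k$. Finally, $\beta^{(0)}=z_0$ when $\widehat S_0\subseteq S$. By Lemmas 3.2 and 3.3(ii), we conclude that $\beta^{(k)}=z_k$ for all $k\le np$ with probability $1-O(1/n)$. ∎

### A.3 Proof of Proposition 3.5

*Proof.* Restrict all vectors and matrices to the coordinates in $S$. Write $z=b+u$, where $b=\pm\overline\beta$ and $\|u\|=d$.

**Step 1: the gradient.** Substituting $r(z)=r(b)-2u^\top Ab-u^\top Au$ into (2.3) gives

$$\nabla\ell_n(z)=g+H_nu+Q,$$

where

$$\begin{gathered}g=-4\,\mathbb E_n[r(b)Ab],\qquad H_n=\mathbb E_n\big[8(Ab)(Ab)^\top-4r(b)A\big],\\ Q=4\,\mathbb E_n\big[(u^\top Au)Az+2(u^\top Ab)Au\big].\end{gathered}$$

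We have $r(b)=Y-\mu_n-\frac\rho2(Z^2-1)$ and $(Ab)_j=\pm\sqrt{\rho/2}\,(ZX_j-\beta_j^*)$. Each entry of $g$ and $H_n$ is therefore a combination of boundedly many of the averages in (3.1), with bounded coefficients. Here we count $\mu_n=O(1)$ as a coefficient.

By (2.1), $\mathbb E\big[(Y-m-\frac\rho2(Z^2-1))A\big]=0$ for every number $m$. Together with (2.2), this shows that $g$ and $H_n-H$ have entries $O(\lambda)$, where $H=4\rho(I+\beta^*\beta^{*\top})$. Hence

$$\|g\|\le C\sqrt s\,\lambda,\qquad\|H_n-H\|\le C\delta.$$

For the remainder, (3.2) and Cauchy–Schwarz give $\mathbb E_n(v^\top Aw)^2\le C\|v\|^2\|w\|^2$ for all $v,w$. Pairing $Q$ with a unit vector and applying Cauchy–Schwarz again gives $\|Q\|\le Cd^2(\|z\|+\|b\|)\le Cd^2$.

The eigenvalues of $H$ lie in $[4\rho,8\rho]$, so $\|I-\eta H\|\le1-4\eta\rho$. Therefore

$$\|z-\eta\nabla\ell_n(z)-b\|\le(1-4\eta\rho)\,d+C\eta\big(\sqrt s\,\lambda+\delta d+d^2\big). \tag{A.2}$$

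**Step 2: the threshold.** Both $|r(z)|$ and $(X^\top z)^2$ are at most $C[1+Y^2+Z^2+(X^\top u)^2]$. By (3.1) and (3.2),

$$\tau(z)^2\le C\lambda^2\,\mathbb E_n\big[1+Y^6+Z^6+(X^\top u)^6\big]\le C\lambda^2(1+sd^6).$$

Thresholding moves each of at most $s$ coordinates by at most $\eta\tau(z)$. Since $d\le1$, it moves the vector by at most

$$\eta\sqrt s\,\tau(z)\le C\eta\big(\sqrt s\,\lambda+\delta d\big).$$

Adding this to (A.2) proves the proposition. ∎

## B Proofs of Auxiliary Results

### B.1 Proof of Proposition 3.6

*Proof.* We abbreviate "with probability tending to one" to w.h.p. The index $i$ runs over the first batch. Since $0$ is a fixed point of (2.4), it suffices to show that $\beta^{(1)}_1=0$ w.h.p. We may assume that $t=\|\beta^{(0)}\|^2>0$.

**Step 1: screening selects many null coordinates.** W.h.p., $\sum_i(y^{(i)})^2\le2n$ and $y^{(i_0)}\ge\log n$ for some $i_0$. Condition on such responses, and let $j\ne1$. By Chebyshev's inequality,

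$$\sum_{i\ne i_0}y^{(i)}\big[(x_j^{(i)})^2-1\big]\ge-4\sqrt n$$

with probability at least $3/4$. Independently, $(x_j^{(i_0)})^2-1\ge\frac12\log p$ with probability $p^{-1/4-o(1)}$. When both events occur, $j\in\widehat S_0$, because $\log n\cdot\log p/\sqrt{n\log(np)}\to\infty$. These columns are independent, so $|\widehat S_0|\ge\sqrt p$ w.h.p.

**Step 2: the eigenvector misses the signal.** Given the first batch, the $n$ vectors that form $W$ are independent standard Gaussian vectors in $\mathbb R^{\widehat S_0}$. W.h.p. they are linearly independent and $W\ne0$, so $\widehat v$ lies in their span. By rotation invariance, the squared projection of $e_1$ onto this span has conditional mean at most $n/|\widehat S_0|$. Hence $|\widehat v_1|\le p^{-1/8}$ w.h.p., which is smaller than every fixed power of $1/n$.

**Step 3: the first coordinate is thresholded.** Let $\sigma=\operatorname{sign}(\rho_n)$, and put

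$$u_i=\widehat v^\top x^{(i)},\qquad f_i(u)=\big[\sigma(y^{(i)}-\mu_n)-t(u^2-1)\big]u,\qquad F^2=\sum_if_i(u_i)^2.$$

After division by $\sqrt t$, the threshold in the first update is $\eta\kappa F\sqrt{\log(np)}/n$. On the same scale, the first coordinate before thresholding is

$$D=\widehat v_1\big(1-4\eta\,\mathbb E_nr(\beta^{(0)})\big)+\frac{4\eta}n\sum_if_i(u_i)\,x_1^{(i)}.$$

The initialization ignores the covariates of the rows with $\epsilon^{(i)}=0$. For these rows, $y^{(i)}=0$ and the $u_i$ are independent standard Gaussians. W.h.p. one of them has $|u_i|\ge1$ and another has $1/2\le|u_i|\le1$. Using the first if $\sigma=1$ and the second if $\sigma=-1$, we get $F\ge\mu_n/2\ge1/5$ w.h.p.

The initialization and the responses also ignore the signs of the entries $x_j^{(i)}$. Averaged over these signs, $u_i^2$ is at most $\max_{i,j}(x_j^{(i)})^2$, which w.h.p. is at most $4\log(np)=o(n)$. So $\max_i|u_i|\le n$ w.h.p. Also, $\max_i(x_1^{(i)})^2\le4\log n$ w.h.p., and $t\le n$ w.h.p. because $\mathbb Et\le1$.

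Put $u_i'=u_i-\widehat v_1x_1^{(i)}$. These polynomial bounds and Step 2 give

$$D=\frac{4\eta}n\sum_if_i(u_i')\,x_1^{(i)}+o(1/n),\qquad\sum_if_i(u_i')^2=F^2+o(1).$$

The numbers $f_i(u_i')$ do not depend on the signs of the $x_1^{(i)}$. Chebyshev's inequality over these signs gives $|D|=O(F\log n/n)$ w.h.p. This is below the threshold, since $\log n=o(\sqrt{\log p})$. ∎

In this example the sample size condition of Yang et al. (2017) holds for large $n$, whatever its constant. Since $t\le n$, their error bound at $k=\lceil\log^2n\rceil$ tends to zero, whereas $\operatorname{dist}(0,\overline\beta)=1/\sqrt2$. So either their support claim or their error bound fails.

### B.2 Proof of Proposition 3.7

*Proof.* The screening rule enters only through Lemma 3.3. Let $\widetilde Y$ be the clipped response.

For part (i), note that $|Y-\widetilde Y|\le\lambda Y^2$. On $\mathcal E$, clipping therefore changes the screening statistic of each $j\in S$ by at most $\lambda\,\mathbb E_n[Y^2(X_j^2+1)]=O(\lambda)$, and the proof is unchanged.

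For part (ii), we have $\lambda|\widetilde Y|\le1$ and $\widetilde Y^2\le Y^2$. The Chernoff bound thus applies with $c=1/4$, without (3.3). ∎

## C Proof of Concentration Results

We use three textbook facts. The first two are in Boucheron et al. (2013), and the third is Lemma 5.2 of Vershynin (2010).

- *Bernstein's inequality.* If $|\xi|\le M$, then $\mathbb P(|\mathbb E_n\xi-\mathbb E\xi|>t)\le2\exp[-nt^2/(2\mathbb E\xi^2+2Mt)]$.
- *Gaussian concentration.* If $G$ is a standard Gaussian vector and $\phi$ is $1$-Lipschitz, then $\mathbb P(\phi(G)>\mathbb E\phi(G)+t)\le e^{-t^2/2}$.
- *Covering.* The unit sphere of $\mathbb R^s$ has a $1/2$-net with at most $5^s$ points.

*Proof of Lemma 3.2.* Since $\delta\le1$, we have $s^2\le n$.

For (3.1), fix a monomial $f$. By Hölder's inequality, each moment of $f$ is bounded in terms of its order and $\Psi$. Put $\xi=f\cdot\mathbb 1\{|f|\le n^{1/4}\}$. Then $\xi=f$ on the whole sample, except with probability at most $n\cdot n^{-5}\,\mathbb E|f|^{20}=O(n^{-4})$. Also,

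$$|\mathbb E\xi-\mathbb Ef|\le n^{-1/2}\,\mathbb E|f|^3.$$

Apply Bernstein's inequality with $M=n^{1/4}$ and $t=K'\sqrt{\log n/n}$, so that $Mt\le K'$. For large $K'=K'(\Psi)$, it gives $|\mathbb E_n\xi-\mathbb E\xi|\le t$ except with probability $2n^{-4}$. There are at most $(s+3)^6=O(n^3)$ monomials, so a union bound proves (3.1).

For (3.2), let $q\in\{4,6\}$ and consider the seminorm $N(u)=(\sum_i|u^\top x^{(i)}|^q)^{1/q}$ on $\mathbb R^S$. For a unit vector $u$, it is the $\ell_q$-norm of a standard Gaussian vector in $\mathbb R^n$. This norm is $1$-Lipschitz and has mean at most $(15n)^{1/q}\le2n^{1/q}$.

Apply Gaussian concentration with $t=2\sqrt s+2n^{1/q}$ at every point of a $1/2$-net. Except with probability $5^se^{-2s-2n^{1/3}}=O(1/n)$, we have $N\le4n^{1/q}+2\sqrt s$ on the net. The supremum of a seminorm over the sphere is at most twice its maximum over the net. Hence

$$\mathbb E_n(X^\top u)^q\le C\big(1+s^{q/2}/n\big)\|u\|^q\qquad\text{for all }u\in\mathbb R^S,$$

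with an absolute constant $C$. Since $s^2\le n$, this is (3.2). ∎

## References

Adamczak, R. and Wolff, P. (2015). Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probability Theory and Related Fields* **162** 531–586.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cai, T. T., Li, X. and Ma, Z. (2016). Optimal rates of convergence for noisy sparse phase retrieval via thresholded Wirtinger flow. *Annals of Statistics* **44** 2221–2251.

Candès, E. J., Li, X. and Soltanolkotabi, M. (2015). Phase retrieval via Wirtinger flow: Theory and algorithms. *IEEE Transactions on Information Theory* **61** 1985–2007.

Chen, J. and Maleki, A. (2026). Instance optimal sparse recovery from nonlinear observations: A unified framework. arXiv:2609.02120.

Johnstone, I. M. and Lu, A. Y. (2009). On consistency and sparsity for principal components analysis in high dimensions. *Journal of the American Statistical Association* **104** 682–693.

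Liu, Z., Wang, X. and Liu, J. (2022). Misspecified phase retrieval with generative priors. arXiv:2210.05571.

Neykov, M., Wang, Z. and Liu, H. (2016). Agnostic estimation for misspecified phase retrieval models. *Advances in Neural Information Processing Systems* **29**.

Tan, Y. S. (2017). Sparse phase retrieval via sparse PCA despite model misspecification: A simplified and extended analysis. arXiv:1712.04106.

Vershynin, R. (2010). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

White, C. D., Sanghavi, S. and Ward, R. (2015). The local convexity of solving systems of quadratic equations. arXiv:1506.07868.

Yang, Z., Balasubramanian, K. and Liu, H. (2017). On Stein's identity and near-optimal estimation in high-dimensional index models. arXiv:1709.08795.

Yang, Z., Yang, L. F., Fang, E. X., Zhao, T., Wang, Z. and Neykov, M. (2017). Misspecified nonconvex statistical optimization for phase retrieval. arXiv:1712.06245. Cited as Yang et al. (2017); our numbering and remarks refer to this version. A journal version appeared in *Mathematical Programming* **176** (2019) 545–571.
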